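# How Reinforced Memory Finds and Loses the Best Update Rates in Personalized Federated Learning: A Large-Cohort Analysis under Stationary Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—The personalized federated learning framework `SRP-pFed` offers its clients a menu of update rates in every round. The menu consists of $K$ draws, with replacement, from a reinforced memory that fades by a factor $\lambda$. We ask which rates this memory keeps, and for how long. For arbitrary bounded losses, it almost surely ends on a single rate. We then assume stationary losses that are independent across clients and rounds, non-lattice, and free of ties, and we let the number $n$ of clients per round grow. With probability tending to one, the sampler first finds the optimal menu and then loses it in stages. Each stage lasts $\exp(n\Gamma+\sqrt n\,\Psi+O(\log n))$ rounds for explicit $\Gamma$ and $\Psi$, and the successive menus converge in law to an explicit Markov chain. Under an overlap condition on the losses, $\Gamma$ stops growing once $\lambda$ passes a critical value. For $K=2$, the survivor can be the worst of all candidates. For $K=3$, the order of the losses can remain random in the limit. In the same model, drawing without replacement keeps the optimal menu forever with probability tending to one.**

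***Index Terms*—Personalized federated learning, reinforced memory, client clustering, large deviations, metastability.**

## I. Introduction

Federated learning (FL) trains models across many edge devices while the data stay on the devices [1]. Because these data differ from client to client, personalized FL (PFL) often lets each client keep part of its model private. The shared fraction, called the *update rate*, governs both the uplink cost and the degree of personalization. No single value suits every client.

Hu et al. [2] address this with `SRP-pFed`. In each round, the server draws $K$ rates from a list of candidates, and we call the resulting set the *menu*. Each of the $n$ participating clients, who form the *cohort*, adopts the rate on the menu that gives it the smallest loss. The server then reinforces every rate on the menu and lets older reinforcement fade by a factor $\lambda$. The ablation study in [2] credits this memory with gains in accuracy and communication cost, but the convergence analysis there takes the masks as given. A basic question therefore remains: *which update rates does the reinforced memory keep, and for how long?*

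Two features separate this question from classical reinforcement. First, the reward belongs to a set of rates, through the choices of heterogeneous clients. Second, the increment is a logistic function of the *sum* of $n$ losses. Increments from different rounds thus differ by enormous factors, and one round can overwrite the whole memory. The usual small-step approximations do not describe such a process.

We answer the question for large cohorts with stationary losses. The following contributions hold under Assumptions 1–3 of Section IV, for every fixed $K\ge2$ and $\lambda\in(0,1)$, with probability tending to one as $n\to\infty$.

- We show that the sampler stays uniform for a number of rounds proportional to $n$ and then settles on the best menu of size $K$ (Theorem 1).
- We show that it loses this menu in stages. We determine the logarithm of each stage's duration up to $O(\log n)$, and the limiting law of the next menu (Theorem 2).
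- We prove that, under an overlap condition, memory beyond a critical length does not improve the leading exponent. We also construct populations in which a small minority of clients makes the worst rate survive (Corollaries 1 and 2).
- We prove that drawing the rates without replacement prevents the loss (Theorem 3).

## II. Related Work

**Adaptive choices in FL:** Letting each client select the best of several options goes back at least to clustered FL [3], and the resulting sum-of-minima objective is studied in [4]. FedEx [5] tunes local hyperparameters by sampling from a distribution updated by exponentiated gradients. These works do not treat the recursion of [2], and we know of no earlier analysis of its long-run behavior.

**Reinforcement with fading memory:** Eventual trapping is classical for discounted reinforcement [6], [7], and Proposition 1 uses the standard argument. Trapping on an inferior action is also well known [8]. The closest work is by Pemantle and Skyrms [7], whose two-ball urn is the present sampler with two candidates, $K=2$, and constant increments. As $\lambda\to1$, they find the leading exponent of the trapping time for a class of one-dimensional chains, and an exponential lower bound in higher dimensions. Xu and Yun [9] compute steady states of a fading-memory model with forced exploration. Our limit is different, so our results neither imply nor follow from theirs. In this limit we obtain, in every dimension, the exponent, its second-order term, and the law of the selected trap.

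**Memory dominated by extremes:** Mitsokapas and Harris [10] use an extreme-value approximation and simulations to show that an agent who remembers peak experiences can be trapped in the worse of two choices. Winner-take-all rewards are also known to favor risk taking [11]. Corollary 2 is a rigorous effect of this kind, caused by client sampling. Our exponent has the truncated form familiar from Gallager's random coding bound [12]. Our main external tool is Petrov's theorem [13].

## III. The Reinforced-Memory Sampler

### A. System Model

*1) **Update Rate Sampling**:* Label the candidate rates by $\mathcal P=\{1,\dots,c\}$, and fix $2\le K\le c$ and $\lambda\in(0,1)$. Rate $y$ has weight $h^t(y)$ in round $t$, with $h^1\equiv1$. Let $H^t=\sum_yh^t(y)$, and call $\pi^t(y)=h^t(y)/H^t$ the *share* of $y$. Given the history $\mathcal F_t$ before round $t$, the server makes $K$ independent draws from $\pi^t$. The menu $\mathcal P_t$ is the set of rates drawn. All menus and subsets of menus below are nonempty.

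*2) **Client Clustering**:* Let $Z_{t,i}(y)\in[0,M]$ be the loss of the $i$-th cohort member under rate $y$. Each client picks its best available rate, as in [2, Eq. (8)], so the total loss of a menu $C$ is

$$L_t(C)=\sum_{i=1}^n\min_{y\in C}Z_{t,i}(y),\qquad L_t=L_t(\mathcal P_t).\tag{1}$$

*3) **Reinforced Memory**:* With the losses evaluated after this choice, the rule [2, Eq. (6)] reads

$$h^{t+1}(y)=\lambda h^t(y)+b_t\mathbf 1\{y\in\mathcal P_t\},\qquad b_t=\frac1{1+e^{L_t}}.\tag{2}$$

TABLE I. Main notation.

| Notation | Meaning |
|---|---|
| $a=\log(1/\lambda)$ | Decay per round |
| $V^t=-\log H^t$ | Level of the memory |
| $\gamma_t=\lvert\mathcal P_t\rvert b_t/H^{t+1}$ | Step of round $t$ |
| $u_C$ | Uniform distribution on $C$ |
| $W=\lceil2Mn/a\rceil$ | Memory horizon |
| $\Delta=n^{2/3}$ | Tolerance for cohort fluctuations |

### B. The Memory as a Random Average

Since $e^{-L_t}/2\le b_t\le e^{-L_t}$, Equation (2) gives

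$$\frac{\gamma_t}{1-\gamma_t}=\frac{|\mathcal P_t|b_t}{\lambda H^t}\le\frac K\lambda e^{V^t-L_t},\tag{3}$$

$$V^{t+1}\le V^t+a,\qquad V^{t+1}=\min\{V^t,L_t\}+O(1).\tag{4}$$

Unrolling (2) from round $r$ expresses $\pi^t$ as a convex combination:

$$\pi^t=\frac{\lambda^{t-r}H^r}{H^t}\,\pi^r+\sum_{j=r}^{t-1}\frac{\lambda^{t-1-j}|\mathcal P_j|b_j}{H^t}\,u_{\mathcal P_j}.\tag{5}$$

The coefficient of $u_{\mathcal P_j}$ is at most $\gamma_j$. We always have $e^{-nM}/2\le H^t\le c/(1-\lambda)$. Hence the coefficient of $\pi^r$ is $O(\lambda^{t-r}e^{nM})$, which is $O(e^{-nM})$ once $t-r\ge W$.

### C. Collapse under Arbitrary Losses

In this subsection, the losses may depend on the training history in any way.

**Lemma 1.** *Let $D\subset\mathcal P$ satisfy $\pi^T(D)\le\delta$ at a stopping time $T$. The conditional probability that a rate in $D$ is ever drawn from round $T$ on is $O(n\delta)$.*

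*Proof.* Until $D$ is drawn, (5) gives

$$\pi^{T+j}(D)\le\delta\min\{1,O(\lambda^je^{nM})\}.\tag{6}$$

Multiply by $K$ and sum over $j\ge0$. □

**Proposition 1.** *Almost surely, there is a rate $y$ such that $\mathcal P_t=\{y\}$ for all large $t$.*

*Proof.* In any round, let $D$ contain every rate except one with the largest share. Then (6) holds with $\delta=1-1/c$. These bounds are summable and below one, so the conditional probability that $D$ is never drawn again has a positive lower bound independent of the history. Lévy's zero–one law finishes the proof. □

We call this rate the *survivor*. Once it stands alone, client clustering has no effect.

## IV. Lifetime Analysis

We now let $n\to\infty$, keeping $c$, $K$, $\lambda$, and the loss distribution fixed. Implied constants may depend on these fixed data.

**Assumption 1.** *The vectors $Z_{t,i}$ are independent copies of a random vector $Z\in[0,M]^c$. Those of round $t$ are independent of $(\mathcal F_t,\mathcal P_t)$.*

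Write $Y(C)=\min_{y\in C}Z(y)$ and $\ell(C)=\mathbb EY(C)$.

**Assumption 2.** *Among menus of size at most $K$, the function $\ell$ has a unique minimizer $A^\star$. For every $C\subseteq A^\star$, the variable $Y(C)$ is non-lattice, i.e., not concentrated on an arithmetic progression.*

The second condition holds whenever each $Z(y)$ has a density. Assumption 2 implies $|A^\star|=K$ and

$$0<\ell(A)<\ell(C)<M\qquad\text{for }C\subsetneq A\subseteq A^\star.\tag{7}$$

Indeed, deleting any $y$ from $A^\star$ raises $\ell$. So $y$ is strictly best in $A^\star$ with positive probability, and on that event $Y(C)>Y(A)$ if $y\in A\setminus C$. The outer inequalities hold because the variables are not constant.

We use the following terms.

- A quantity is *negligible* if it is smaller than every power of $1/n$.
- Round $t$ is *typical* if $|L_t(C)-n\ell(C)|\le\Delta$ for all $C$. By Hoeffding's inequality, this fails with negligible probability. When we assume that $O(n)$ rounds are typical, the argument is stopped at the first atypical one.
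- A step is *tiny* if $\gamma_t\le e^{-\Delta/2}$. By (3), a typical round with menu $C$ has a tiny step whenever $V^t\le n\ell(C)-2\Delta$.
- The sampler is *settled on $A$* in round $t$ if

$$\min_{y\in A}\pi^t(y)\ge\frac{1-n^{-2}}{|A|}\quad\text{and}\quad\sum_{y\in A}h^t(y)\ge e^{-n\ell(A)-2\Delta}.$$

In a settled state, $\|\pi^t-u_A\|_1\le2n^{-2}$, and the rates outside $A$ have total share at most $n^{-2}$.

### A. Finding the Optimal Menu

The next lemma describes how one menu takes over the memory.

**Lemma 2.** *Let $r\le t\le r+O(n)$. Suppose that round $t$ is typical with menu $C$, that all rounds in $[r,t]$ with other menus have tiny steps, and that*

$$V^r+a(t+1-r)\ge n\ell(C)+2\Delta.$$

*Then $\|\pi^{t+1}-u_C\|_1$ is negligible, and the sampler is settled on $C$ in round $t+1$.*

*Proof.* We have $H^{t+1}\ge\sum_{y\in C}h^{t+1}(y)\ge b_t\ge e^{-n\ell(C)-\Delta}/2$. In (5), the coefficient of $\pi^r$ is therefore at most $2e^{-\Delta}$. The other menus contribute $O(ne^{-\Delta/2})$. □

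**Theorem 1.** *Under Assumptions 1 and 2, the following holds except with negligible probability. The distance $\|\pi^t-u_{\mathcal P}\|_1$ is negligible for all $t\le(n\ell(A^\star)-2\Delta)/a$, and the sampler settles on $A^\star$ by round $n\ell(A^\star)/a+O(\Delta)$.*

*Proof.* Put $t_+=(n\ell(A^\star)+3\Delta)/a$, and assume that all rounds up to $t_++\Delta$ are typical. By (4), $V^t\le at$. All steps in the stated range are therefore tiny, which proves the first claim.

Up to round $t_++\Delta$, every menu other than $A^\star$ still has a tiny step. By (5), each rate in $A^\star$ keeps a share of at least $1/(2c)$. So $A^\star$ has conditional probability at least $(2c)^{-K}$ in each round, and it occurs in $[t_+,t_++\Delta]$ except with negligible probability. Apply Lemma 2 with $r=1$. □

### B. The Exponents

Fix $A\subseteq A^\star$ with $m=|A|\ge2$. Let $s\in(0,1)$ be the probability that $K$ uniform draws from $A$ cover $A$, and put $\kappa=-\log(1-s)/a$. For $C\subsetneq A$, define

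$$\Gamma(A,C)=\max_{0\le\vartheta\le\kappa}\Big\{-\log\mathbb Ee^{-\vartheta Y(C)}-\vartheta\ell(A)\Big\}.\tag{8}$$

The function in braces is strictly concave and vanishes at zero, where its slope is $\ell(C)-\ell(A)>0$. It thus has a unique maximizer $\theta_C\in(0,\kappa]$, and $\Gamma(A,C)>0$.

**Assumption 3** (for the set $A$)**.** *The function $\Gamma(A,\cdot)$ has a unique minimizer $B\subsetneq A$.*

Shrinking $C$ cannot lower (8), so $B=A\setminus\{x\}$ for some rate $x$. Write

$$\Gamma=\Gamma(A,B),\qquad\theta=\theta_B,\qquad\mu=\frac{\mathbb E[Y(B)e^{-\theta Y(B)}]}{\mathbb E[e^{-\theta Y(B)}]}.$$

For $C=B$, the slope at $\theta$ in (8) is $\mu-\ell(A)\ge0$, and it vanishes if $\theta<\kappa$. If $\theta=\kappa$, concavity gives

$$\kappa(\mu-\ell(A))<\Gamma\le\Gamma(A,C)\le\kappa(\ell(C)-\ell(A)).$$

In both cases,

$$\ell(A)\le\mu<\ell(C)\qquad\text{for every }C\subsetneq A.\tag{9}$$

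Let $\sigma^2=\operatorname{Var}Y(A)$, let $\Phi$ be the standard normal distribution function, and set

$$G(z)=\frac1a\int_{-\infty}^z\log\big(1-s\Phi(z')\big)\,dz',\qquad g(\vartheta)=\sup_{z\in\mathbb R}\{\vartheta z+G(z)\}.$$

For $0<\vartheta<\kappa$, the supremum is attained where $\Phi(z)=(1-\lambda^\vartheta)/s$. For $\vartheta=\kappa$, it is the limit as $z\to\infty$, which is finite because $0\le\kappa+G'(z)=O(1-\Phi(z))$. Finally, define

$$\Psi=-\sigma g(\theta),\qquad\tau=\exp\big(n\Gamma+\sqrt n\,\Psi\big).\tag{10}$$

We use Petrov's theorem [13] in the following form. Let $Y_1,Y_2,\dots$ be independent copies of a bounded non-lattice variable $Y$, and let $I(v)=\sup_\vartheta\{-\vartheta v-\log\mathbb Ee^{-\vartheta Y}\}$. There is a positive continuous function $\varphi$ such that, uniformly on compact subsets of $(\operatorname{ess\,inf}Y,\mathbb EY)$,

$$\mathbb P(Y_1+\dots+Y_n\le nv)=(1+o(1))\,\varphi(v)\,n^{-1/2}e^{-nI(v)}.\tag{11}$$

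Let $F_C(v)=\mathbb P(L_t(C)\le v)$ and

$$Q(v)=\prod_{j\ge0}\big(1-sF_A(v-aj)\big).$$

**Lemma 3.** *The following estimates hold.*

*(a) Uniformly for $v=n\mu+O(\Delta)$ and $k=O(\log n)$, we have $F_B(v+k)=(1+o(1))e^{\theta k}F_B(v)$.*

*(b) For $0<\vartheta\le\kappa$ and all $v$, we have $Q(v)\le n^{O(1)}\exp\{\sigma\sqrt n\,g(\vartheta)-\vartheta(v-n\ell(A))\}$.*

*(c) Some $v\in[0,nM]$ satisfies $Q(v)F_B(v)\ge n^{-O(1)}/\tau$.*

*Proof.* Apply (11) to $Y(B)$. The point $\mu$ lies in the stated interval, $I$ is smooth there, and

$$I(\mu)=\Gamma-\theta(\mu-\ell(A)),\qquad I'(\mu)=-\theta.$$

In the range of (a), $I'=-\theta+O(n^{-1/3})$, which proves (a).

Next, put $z=(v-n\ell(A))/(\sigma\sqrt n)$. We claim that, uniformly in $v$,

$$\log Q(v)=\sigma\sqrt n\,G(z)+O(\log n).\tag{12}$$

Replace each $F_A(v-aj)$ by its normal approximation. The Berry–Esseen theorem bounds the error by $O(n^{-1/2})$ for the $O(\sqrt{n\log n})$ indices with $|v-aj-n\ell(A)|\le M\sqrt{n\log n}$. By Hoeffding's inequality and the Gaussian tail bound, the remaining errors sum to $O(1)$. The map $p\mapsto\log(1-sp)$ is Lipschitz on $[0,1]$, so $\log Q(v)$ changes by $O(\log n)$. The new summand is bounded and monotone in $j$, so its sum differs from the corresponding integral by $O(1)$. This proves (12). Part (b) follows from $G(z)\le g(\vartheta)-\vartheta z$.

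For $v=n\mu+O(\sqrt{n\log n})$, Equations (11) and (12) and Taylor's formula give

$$\log\big(Q(v)F_B(v)\big)=-n\Gamma+\sigma\sqrt n\,\big(\theta z+G(z)\big)+O(\log n).$$

If $\theta<\kappa$, then $\mu=\ell(A)$, and we take $z$ to be the maximizer in $g(\theta)$. If $\theta=\kappa$, we take $v=n\mu+\sigma\sqrt{n\log n}$. Then $z\ge\sqrt{\log n}$, and so $g(\theta)-\theta z-G(z)=O(n^{-1/2})$. This proves (c). □

### C. Shocks and Their Outcomes

In this subsection, the sampler is settled on $A$ in round $T$, and all weights outside $A$ are zero. The estimates are uniform over such starting states.

A round is *full* if its menu is $A$. It is a *shock* if it is not full and $\gamma_t>n^{-4}$. Let $S\ge T$ be the first shock, and let $\zeta=n\pi^{S+1}(x)$ be the rescaled share that it leaves to $x$.

**Lemma 4.** *There is a constant $d$ such that the following hold.*

*(i) For $T\le t\le S$, we have $\|\pi^t-u_A\|_1=O(n^{-2})$.*

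*(ii) $\mathbb P(S-T<n^{-d}\tau)\le1/n$, and $\mathbb P(S-T>n^d\tau)$ is negligible.*

*(iii) Except with negligible probability, $\mathcal P_S=B$, $|L_S-n\mu|\le\Delta$, and $|V^S-n\mu|\le2\Delta$.*

*(iv) With $\epsilon=(m/n^5)^\theta$, we have $\mathbb P(\zeta\le z)=(1+o(1))\,\epsilon z^\theta$ uniformly for $1/\log n\le z\le\log^2n$.*

*Proof.* For (i), use (5) with $r=\max\{T,t-W\}$. Menus other than $A$ contribute at most $Wn^{-4}$. Either $\pi^r$ is within $2n^{-2}$ of $u_A$, or its coefficient is $O(e^{-nM})$. In particular, each round up to $S$ is full with conditional probability $s+O(n^{-2})$.

*Early rounds.* Except with negligible probability, the first $W$ rounds are typical, and every $\Delta$ consecutive rounds among them that precede $S$ include a full one. Then (4) gives $V^t\le n\ell(A)+O(\Delta)$ for $t\le\min\{S,T+W\}$. By (7), the other menus have tiny steps. Thus $\mathbb P(S<T+W)$ is negligible.

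*The level of the memory.* Fix $t\ge T+W$ and $v\le nM+\log2$. For $0\le j<W$, say that round $t-1-j$ *blocks* if it is full and its loss is at most $v-aj$. Given that no shock has occurred before this round, it fails to block with conditional probability

$$\big(1-sF_A(v-aj)\big)\big(1+O(n^{-2})\big).$$

The product of these $W$ factors is $(1+o(1))Q(v)$, since $v-aj<0$ for $j\ge W$. Because $m\ge2$, a blocking round forces $H^t>e^{-v}$. Therefore

$$\mathbb P(S\ge t,\ V^t\ge v)\le2Q(v).\tag{13}$$

This also holds for larger $v$, where the event is empty.

*Upper bound on $S$.* Take $v$ from Lemma 3(c), and condition on any history with $S\ge t-W$. With probability at least $Q(v)/2$, either $S<t$ or no round in $[t-W,t)$ blocks.

Suppose that $S\ge t$ and no round blocks. The full rounds in this window then contribute at most $WKe^{-v}$ to $H^t$. By the proof of (i), they account for at least half of it, so $H^t\le2WKe^{-v}$. The event $\{\mathcal P_t=B,\ L_t\le v\}$ has conditional probability $\Omega(F_B(v))$. On this event $\gamma_t=\Omega(1/n)$, so round $t$ is a shock.

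Every block of $W+1$ rounds thus produces a shock with conditional probability at least $n^{-O(1)}/\tau$, if none has occurred earlier. The second claim of (ii) follows for large enough $d$.

*Lower bound on $S$ and type of the shock.* The cohort of round $t$ is independent of the past. For $C\subsetneq A$, real $k$, and a Borel set $E$, Equation (13) and Lemma 3(b) therefore give

$$\begin{aligned}&\mathbb P\big(S\ge t,\ V^t\ge L_t(C)+k,\ L_t(C)\in E\big)\\&\qquad\le n^{O(1)}\exp\big\{-n\Gamma(A,C)+\sigma\sqrt n\,g(\theta_C)-\theta_Ck\big\}\,\widetilde{\mathbb P}_C\big(L_t(C)\in E\big).\end{aligned}\tag{14}$$

Here $\widetilde{\mathbb P}_C$ tilts each summand by $e^{-\theta_CY(C)}$. By (3), a shock requires $V^t\ge L_t-5\log n$. Taking $k=-5\log n$ and summing over $C$ yields $\mathbb P(S=t)\le n^{O(1)}/\tau$. This proves the first claim of (ii), after enlarging $d$.

For $k\ge-5\log n$, the right side of (14) is a negligible multiple of $1/\tau$ in each of three cases:

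- $C\ne B$, by Assumption 3;
- $C=B$ and $E=\{v:|v-n\mu|>\Delta\}$, by Hoeffding's inequality, since the tilted mean is $\mu$;
- $C=B$ and $k=\Delta$.

Summing over $t\le T+n^d\tau$ proves (iii).

*Size of the shock.* Condition on $S=t$, $\mathcal F_t$, and $\mathcal P_t=B$, with $|V^t-n\mu|\le2\Delta$. Then $L_t$ has the law $F_B$ conditioned on a shock. In terms of the odds $\omega=\gamma_t/(1-\gamma_t)$, a shock means $\omega>(1+o(1))n^{-4}$. Since $\zeta=n\pi^t(x)/(1+\omega)$, the event $\zeta\le z$ means $\omega\ge(1+o(1))n/(mz)$.

By the identity in (3), these two events are upper bounds on $L_t$. Both bounds are $n\mu+O(\Delta)$, and the second lies $\log(n^5/(mz))+o(1)$ below the first. Lemma 3(a) gives the conditional probability $(1+o(1))(mz/n^5)^\theta$. Together with (iii), this proves (iv). □

A shock need not eliminate $x$. The rate may be drawn again, and the menu in which it returns may itself take over the memory.

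For $x\in C\subseteq A$, let $q(C)$ be the probability that $K-1$ uniform draws from $B$ produce exactly the set $C\setminus\{x\}$. Note that $q(\{x\})=0$ and $q(A)>0$. Define

$$\bar\ell(C)=\max\{\mu,\ell(C)\},\qquad R(v)=\sum_{C:\,x\in C\subseteq A}q(C)\,\big(v-\bar\ell(C)\big)_+.\tag{15}$$

Below, an integral is zero if its lower limit exceeds its upper limit.

**Lemma 5.** *Condition on $\mathcal F_{S+1}$, and suppose that the event in Lemma 4(iii) holds.*

*(a) There is a constant $\eta>0$ with the following property. If $\zeta\ge1$, the sampler settles on $A$ again within $O(n)$ rounds, except with probability $e^{-\eta\zeta}$ plus a negligible term.*

*(b) Let $\xi=K\zeta/a$. Uniformly for $\zeta$ in compact subsets of $(0,\infty)$, the sampler settles within $O(n)$ rounds on $B$ or on a set $C\ni x$, with respective probabilities*

$$e^{-\xi R(\ell(B))}+o(1)\qquad\text{and}\qquad\xi q(C)\int_{\bar\ell(C)}^{\ell(B)}e^{-\xi R(v)}dv+o(1).\tag{16}$$

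*In both parts, the final distribution is negligibly far from uniform on the final set, and the sampler settles on no other proper subset of $A$ on the way.*

*Proof.* By (4), $V^{S+1}=n\mu+O(\Delta)$. Put $v_t=\mu+a(t-S)/n$, so that

$$V^t\le nv_t+O(\Delta),\qquad V^{S+1}+a(t-S)=nv_t+O(\Delta).\tag{17}$$

In round $S+1$, the shares of the rates in $B$ agree up to $O(n^{-2})$ and are at least $1/m-O(n^{-2})$. Assume that the following $O(n)$ rounds are typical.

(a) By (9), there is $\delta>0$ with $\mu+2a\delta<\ell(C)$ for all $C\subsetneq A$. During the next $2\delta n$ rounds, every menu other than $A$ has a tiny step, by (17). Full rounds move $\pi^t$ toward $u_A$. Hence $x$ keeps a share of at least $\zeta/(2n)$, and the other rates keep at least $1/(2m)$. In particular, the sampler is never settled on a proper subset.

Each of these rounds is full with conditional probability $\Omega(\zeta/n)$. Except with probability $e^{-\eta\zeta}$, one of the last $\delta n$ is full. Since $\mu\ge\ell(A)$, Lemma 2 applies to it with $r=S+1$.

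(b) Let $\rho=n^{-1/4}$, so that $n\rho\gg\Delta$, and consider the rounds with $v_t\le\ell(B)+2\rho$. Call round $t$ *borderline* if $|v_t-\ell(C)|\le2\rho$ for some $C\subseteq A$. There are $O(n^{3/4})$ such rounds. Stop at the first round in which $x$ is drawn and which either is borderline or has $\ell(\mathcal P_t)<v_t$.

Before the stop, a menu containing $x$ has $\ell(\mathcal P_t)>v_t+2\rho$. So does every proper subset of $B$, by (7), and so does $B$ while $v_t<\ell(B)-2\rho$. By (17), all these steps are tiny. Rounds with menu $B$ can only lower the share of $x$. This share therefore stays $O(1/n)$, and the probability of stopping in a borderline round is $O(n^{-1/4})$.

Up to the stop, and while $v_t<\ell(B)-2\rho$, the distribution $\pi^t$ differs negligibly from $\pi^{S+1}$. A menu $C\ni x$ then has conditional probability

$$K\zeta q(C)/n+O(n^{-2})=\xi q(C)\,a/n+O(n^{-2}).$$

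The conditional probability of stopping in a non-borderline round is thus $\xi R'(v_t)\,a/n+O(n^{-2})$. Since $v_t$ advances by $a/n$ per round, Riemann sums give the two expressions in (16). The first is the probability of never stopping, and the second is that of stopping with menu $C$. Their limits sum to one.

If we stop in a non-borderline round with menu $C$, then $\ell(C)+2\rho<v_t<\ell(B)-2\rho$. By (17), Lemma 2 applies with $r=S+1$. Until then all shares exceed $n^{-2}$, so the sampler has not settled on a proper subset.

If we never stop, the rates in $B$ keep shares of at least $1/(2m)$, which excludes every proper subset except $B$. Except with negligible probability, $B$ occurs in a round with $v_t\ge\ell(B)+\rho$, and Lemma 2 applies again. □

### D. Lifetime and Successor of a Menu

We now return to the sampler on all of $\mathcal P$. Define weights on the proper subsets of $A$ by

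$$w(B)=R(\ell(B))^{-\theta},\qquad w(C)=\theta\,q(C)\int_{\ell(C)}^{\ell(B)}\frac{dv}{R(v)^{\theta+1}}\quad\text{if }x\in C,\tag{18}$$

and $w(C)=0$ otherwise. They are finite by (9), because $R(v)\ge q(A)(v-\mu)$. Let $p(A,C)=w(C)/\sum_{C'\subsetneq A}w(C')$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $A\subseteq A^\star$, $|A|\ge2$, satisfy Assumption 3. Suppose that the sampler is settled on $A$ at a stopping time $T$. Let $T'$ be the first later round in which it is settled on a proper subset $A'$ of $A$. With probability tending to one, uniformly over the state at time $T$,*

$$\log(T'-T)=n\Gamma+\sqrt n\,\Psi+O(\log n),\tag{19}$$

*no rate outside $A'$ is drawn from round $T'$ on, and $\|\pi^t-u_A\|_1=O(n^{-2})$ in all but $n^{O(1)}$ rounds of $[T,T')$. Moreover,*

$$\mathbb P(A'=C)\longrightarrow p(A,C)\qquad\text{for every }C\subsetneq A.\tag{20}$$

*Proof.* First suppose that the weights outside $A$ are zero. A *cycle* runs from a state settled on $A$, through the first shock, to the settled state supplied by Lemma 5.

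Fix an integer $z_0>1$. We use Lemma 5(a) when $\zeta>z_0$, and Lemma 5(b) when $1/z_0\le\zeta\le z_0$. Say that the cycle *fails* if $\zeta<1/z_0$, if the wait for its shock exceeds $n^d\tau$, or if an exceptional event of Lemma 4(iii) or Lemma 5 occurs. By Lemma 4(iv), failure has probability at most

$$\epsilon\Big(z_0^{-\theta}+2\sum_{k\ge z_0}(k+1)^\theta e^{-\eta k}+o(1)\Big).$$

Here values $\zeta>\log^2n$ contribute a negligible amount, which is $o(\epsilon)$.

Let $\psi_C(\zeta)$ be the limit in (16) for the set $C$, or zero if $C$ does not appear there. By Lemma 4(iv), the cycle ends on $C\subsetneq A$ without failing with probability

$$\epsilon\Big(\int_{1/z_0}^{z_0}\psi_C(z)\,\theta z^{\theta-1}dz+o(1)\Big).$$

Put $\beta=(a/K)^\theta\int_0^\infty\xi^\theta e^{-\xi}d\xi$. For $\xi=Kz/a$ and $R>0$,

$$\int_0^\infty e^{-\xi R}\,\theta z^{\theta-1}dz=\beta R^{-\theta},\qquad\int_0^\infty\xi e^{-\xi R}\,\theta z^{\theta-1}dz=\beta\theta R^{-\theta-1}.$$

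Now let $z_0$ tend to infinity sufficiently slowly with $n$. Uniformly over its starting state, a cycle fails with probability $o(\epsilon)$ and ends on $C\subsetneq A$ with probability $(\beta w(C)+o(1))\epsilon$. Otherwise it returns to $A$, and a new cycle begins.

Consider the first cycle that fails or does not return. Since $w(B)>0$, it fails with probability $o(1)$ and ends on $C$ with probability $p(A,C)+o(1)$. This proves (20). With probability tending to one, its index is at most $n/\epsilon=n^{O(1)}$. Lemma 4(ii), applied to the first cycle for the lower bound, then gives

$$n^{-d}\tau\le T'-T\le(n/\epsilon)\big(n^d\tau+O(n)\big),$$

which is (19). By Lemma 4(i), the bound on $\|\pi^t-u_A\|_1$ holds in all but $O(n)$ rounds of each cycle.

For a general settled state, compare the sampler with a copy whose weights outside $A$ are set to zero at time $T$. The copy is also settled on $A$. A draw conditioned to fall in $A$ has the law of the copy's draw, so the two can be coupled until a rate outside $A$ is drawn. By Lemma 1, this ever happens with probability $O(1/n)$.

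When it does not happen, (6) bounds the outside share by $n^{-2}$ throughout, and by $O(e^{-nM})$ after $W$ rounds. If the sampler is settled on a subset of $A$, so is the copy. Conversely, the copy ends its last cycle negligibly far from uniform on its final set, so the sampler is then settled on that set too. The conclusions therefore transfer. Lemma 1, applied at $T'$, proves the remaining claim. □

**Remark 1.** *If Assumption 3 holds for all $A\subseteq A^\star$ with $|A|\ge2$, Theorems 1 and 2 describe the whole history. The successive sets $A^\star\supsetneq A_1\supsetneq A_2\supsetneq\cdots$ converge in law to the Markov chain with kernel $p$. This chain stops at a singleton, whose law is the limiting law of the survivor.*

**Remark 2.** *Lemma 4(iii) explains the truncation in (8). If $\theta<\kappa$, the memory is at its usual level $n\ell(A)+o(n)$ when the shock arrives. One unusually easy cohort makes the incomplete menu $B$ look as good as $A$. If $\mu>\ell(A)$, the memory has first decayed by an exponential factor, so a less exceptional cohort suffices.*

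## V. Consequences and Examples

### A. Effects of the Memory Decay

One might expect a longer memory to protect the optimal menu. To leading order, this protection is limited as soon as the losses *overlap*, meaning that

$$\mathbb P\big(Y(C)<\ell(A)\big)>0\qquad\text{for every }C\subsetneq A.\tag{21}$$

In words, some clients do better on each reduced menu than the average client does on the full one.

**Corollary 1.** *In the setting of Theorem 2, assume (21). There is $\lambda_A<1$ such that $\Gamma$ and $p(A,\cdot)$ do not depend on $\lambda\in[\lambda_A,1)$. As $\lambda\to1$,*

$$\Psi\sim\sigma\theta\sqrt{2\log\frac1{1-\lambda}}.$$

*Proof.* By (21), the function in (8) tends to $-\infty$ as $\vartheta\to\infty$. It has a finite maximizer $\theta_C^\circ$ on $[0,\infty)$. Put

$$\lambda_A=(1-s)^{1/\max_C\theta_C^\circ}.$$

For $\lambda\ge\lambda_A$, we have $\kappa\ge\theta_C^\circ$ for every $C$. Then (8), (15), and (18) no longer involve $\lambda$.

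The maximizer $z$ in $g(\theta)$ satisfies $\Phi(z)=(1-\lambda^\theta)/s\sim\theta a/s$. Hence $z\sim-\sqrt{2\log(1/a)}$ and $G(z)=O(\Phi(z)/a)=O(1)$. Substitute these into (10). □

### B. The Survivor for $K=2$

The experiments in [2] use $K=2$. Here $s=1/2$ and $\kappa=(\log2)/a$. Since $q(\{x\})=0$, we have $p(A^\star,B)=1$. The survivor is therefore the member of the optimal pair with the smaller exponent (8), which need not be the member with the smaller mean loss.

**Corollary 2.** *Let $K=2$, $c\ge2$, $\lambda\in(0,1)$, and $\alpha\in(0,1/2]$. There is a loss distribution satisfying Assumptions 1–3 for which, with probability tending to one, the survivor has the largest mean loss of all $c$ rates and is the worst rate for a fraction $1-\alpha$ of the clients. The ratio of its mean loss to that of the best single rate can be made arbitrarily large.*

*Proof.* Choose $N>4$ and $\nu>0$ with $\nu\kappa\alpha>2\log(1/\alpha)$. Let $U$ be uniform on $[0,\alpha]$. Independently, let $X=0$ with probability $\alpha$ and $X=1$ otherwise. Set

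$$Z(1)=\nu(NX+U),\qquad Z(2)=\nu(1+U),\qquad Z(y)=\nu(2+U)\quad(y\ge3).$$

The pair $\{1,2\}$ has mean loss $\nu(1-\alpha/2)$. Every other menu of size at most two has mean loss at least $\nu(1+\alpha/2)$, so $A^\star=\{1,2\}$.

With probability $\alpha$, we have $Z(1)\le\nu\alpha\le\ell(A^\star)$. Also, $Z(2)\ge\nu$ always. Therefore

$$\Gamma(A^\star,\{1\})\le\log(1/\alpha)<\nu\kappa\alpha/2\le\Gamma(A^\star,\{2\}).$$

By Theorems 1 and 2, rate 1 survives. It is the worst rate whenever $X=1$. Its mean loss $\nu((1-\alpha)N+\alpha/2)$ exceeds all others and grows without bound in $N$. □

With $\nu=1$, the construction works for $(\lambda,\alpha)=(0.8,0.5)$ and for $(0.99,0.1)$. The harm $N$ to the remaining clients plays no part in the outcome.

### C. Random Order of Losses for $K=3$

Let $c=K=3$ and $\lambda\ge7/9$, so that $s=2/9$ and $\kappa\ge1$. A client has type $1$, $2$, or $3$ with probability $0.5$, $0.4$, or $0.1$. Its loss under the rate of its own type is $U$, an independent uniform variable on $[0,1]$. Under the other rates, its loss is $U+1$ for types 1 and 2, and $U+10$ for type 3.

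Here $A^\star=\{1,2,3\}$. Jensen's inequality gives $\Gamma(A^\star,\{1,2\})\le-\log0.9<0.11$. Taking $\vartheta=1$ in (8) gives more than $0.2$ for the other two pairs, and hence for all singletons. Thus $B=\{1,2\}$ and $x=3$.

However, $\ell(\{1,3\})=0.9$ and $\ell(\{2,3\})=1$ are both below $\ell(B)=1.5$, and both pairs have $q=1/4$. By (18), each of the three pairs succeeds $A^\star$ with positive limiting probability. A strictly smallest exponent therefore does not determine which rate is lost. The endangered rate can return in an incomplete menu and eliminate another one.

### D. Sampling without Replacement

Once the sampler has settled on $A^\star$, the incomplete menus that threaten it arise from repeated draws. This suggests drawing $K$ distinct rates in sequence, each with probability proportional to its weight among those not yet drawn. The change keeps the budget of $K$ loss evaluations per client.

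**Theorem 3.** *Under Assumptions 1 and 2, the sampler without replacement has $\mathcal P_t=A^\star$ for all $t\ge n\ell(A^\star)/a+O(\Delta)$, except with negligible probability.*

*Proof.* The proof of Theorem 1 applies unchanged. By Lemma 2, it reaches a round in which $D=\mathcal P\setminus A^\star$ has negligible share. While the menu remains $A^\star$, each of its rates keeps a share of at least $1/(2K)$, and (6) holds. At every draw, some member of $A^\star$ is still available, so the draw falls in $D$ with probability at most $2K\pi^t(D)$. The sum over all later draws is negligible, by (6). □

### E. Limitation and Future Work

Only Lemma 1 and Proposition 1 cover arbitrary training trajectories. The other results treat the loss distribution as fixed and the clients as independent samples. They do not capture the feedback between the menu and the trained models, and we report no experiments.

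Equation (19) is asymptotic. It is informative only when $n\Gamma$ is large, which may require large cohorts when the menus have similar losses, and the resulting lifetimes may exceed a practical training run. Corollary 1 takes $n\to\infty$ first and says nothing about $\lambda\to1$ at fixed $n$. We also use the increment as printed in [2], with summed losses; averaged losses would give a different regime. Drifting losses and nearly tied menus are natural next cases.

## VI. Conclusion

We determined which update rates the reinforced memory of `SRP-pFed` keeps, and for how long, when cohorts are large and the losses are stationary, independent, non-lattice, and free of ties. The sampler finds the optimal menu and later loses it through rare cohorts, on explicit time scales and along an explicit Markov chain. When the losses overlap, memory beyond a critical length leaves the leading exponent unchanged. The final rate can be the worst candidate, whereas drawing without replacement retains the optimal menu.
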